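# A Simpler Proof of the Minimax Theorem for Relative Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Haussler proved that the estimation game with relative entropy loss on a complete separable metric space has a value, and that some limit of Bayes strategies is minimax. We give a short proof of the full theorem. To each finitely supported prior we attach the set of strategies whose risk under that prior is at most the capacity. Any two of these sets meet, because they are closed and cover a line segment that runs from one to the other. Some of them have arbitrarily small diameter, so they all have a common point. This point is the minimax strategy.

**Index terms:** minimax theorem, relative entropy, Bayes risk, redundancy, channel capacity, level sets, connectedness

## 1 Introduction

A statistician predicts a sequence of observations, one at a time, knowing only that their joint law lies in a family $\{P_\theta:\theta\in\Theta\}$. Her predictions multiply together to give a joint law $Q$, and her expected excess logarithmic loss is the relative entropy $D(P_\theta\|Q)$. Sequential prediction is thus an instance of a one-move game in which Nature selects a prior for $\theta$ and the statistician selects $Q$. In the language of coding, the minimax value of this game is the least worst-case redundancy, and the maximin value is the capacity of the channel $\theta\mapsto P_\theta$.

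For finite alphabets, the equality of these values was shown by Gallager [4] and by Davisson and Leon-Garcia [2]. Haussler [5] proved it on every complete separable metric space, and located a minimax strategy in the closure of the Bayes strategies. His proof uses a separating hyperplane for finite families, compactness for tight families, and a further construction for families that are not tight. As Nakiboğlu [9] points out, Kemperman [7] had already obtained a version for arbitrary measurable spaces. The usual proof of that version [10, Chapter 4] solves a sequence of finite-dimensional problems and shows that their solutions converge. The shortest earlier argument we know is Shirokov's [11, Proposition 1], which is written for quantum channels but carries over to measures. It uses a strong concavity estimate to produce a limit, and then a perturbation estimate to show that the limit is minimax. Topsøe [12] used a similar scheme for maximum entropy.

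We replace both estimates by one observation, that two level sets of the risk always intersect (Lemma 2). The device of intersecting level sets by connectedness comes from elementary proofs of the von Neumann and Sion theorems, such as those of Joó [6] and Komiya [8] (see also [3]). Those proofs go on to finitely many sets by induction, and to all sets by compactness. The point of this note is that for relative entropy, two sets are enough.

## 2 Preliminary Definitions

Let $X$ be a complete separable metric space and $A(X)$ the set of Borel probability measures on $X$. We use the total variation metric

$$d(P,Q)=\sup_E|P(E)-Q(E)|,$$

where $E$ ranges over Borel sets. This metric is complete. Indeed, a Cauchy sequence $Q_n$ converges uniformly to a finitely additive probability $Q$. If $E_k\downarrow\emptyset$, then $\lim_k Q(E_k)\le\sup_E|Q(E)-Q_n(E)|$ for every $n$, so $Q$ is countably additive. Convergence in $d$ implies weak convergence, since bounded continuous functions are uniform limits of simple functions.

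As in [5], the *relative entropy* is

$$D(P\|Q)=\sup_\pi D_\pi(P\|Q),\qquad D_\pi(P\|Q)=\sum_{E\in\pi}P(E)\log\frac{P(E)}{Q(E)},$$

where $\pi$ ranges over finite Borel partitions of $X$. Logarithms are natural, $0\log(0/q)=0$ for $q\ge 0$, and $p\log(p/0)=\infty$ for $p>0$. The log sum inequality [1] states that $\sum a_i\log(a_i/b_i)\ge(\sum a_i)\log(\sum a_i/\sum b_i)$ for finitely many nonnegative $a_i,b_i$. It shows that $D_\pi$ is nonnegative and does not decrease when $\pi$ is refined. Any two partitions have a common refinement, so $D$ is the limit of $D_\pi$ under refinement.

Let $\{P_\theta:\theta\in\Theta\}$ be a nonempty subset of $A(X)$ that is Borel for the weak topology, and give $\Theta$ the topology induced by weak convergence. Let $\mathcal A(\Theta)$ be the set of Borel probability measures on $\Theta$, called *priors*. For a prior $\mu$ and $Q\in A(X)$, put

$$P_\mu=\int P_\theta\,d\mu(\theta),\qquad I(\mu,Q)=\int D(P_\theta\|Q)\,d\mu(\theta),\qquad I(\mu)=I(\mu,P_\mu).$$

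These are the *Bayes strategy* for $\mu$, the *risk* of $Q$, and the *mutual information*. Write $\overline{\mathcal M_\Theta}$ for the weak closure of $\{P_\mu:\mu\in\mathcal A(\Theta)\}$.

We call a prior *finite* if it is a convex combination of finitely many point masses. For such a prior, the integrals above are finite sums over the points of positive weight.

## 3 Result

The maximin, minimax and minimax-Bayes values of the game are

$$\underline V=\sup_{\mu\in\mathcal A(\Theta)}\inf_{Q\in A(X)}I(\mu,Q),\qquad
\overline V=\inf_{Q\in A(X)}\sup_{\mu\in\mathcal A(\Theta)}I(\mu,Q),\qquad
V^*=\inf_{Q\in\overline{\mathcal M_\Theta}}\sup_{\mu\in\mathcal A(\Theta)}I(\mu,Q).$$

The first lemma collects three textbook facts: lower semicontinuity, the compensation identity, and Pinsker's inequality. We derive them from the definition so that the whole argument can be checked here.

**Lemma 1** *Let $\mu$ be a finite prior. Then $Q\mapsto I(\mu,Q)$ is lower semicontinuous for $d$, and*

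$$I(\mu,Q)=I(\mu)+D(P_\mu\|Q)\ \ge\ I(\mu)+2\,d(P_\mu,Q)^2. \tag{1}$$

**Proof:** Each $D_\pi(P_\theta\|\cdot)$ is a continuous map from $(A(X),d)$ to $[0,\infty]$. Suprema and finite positive combinations preserve lower semicontinuity, which gives the first assertion.

For every partition $\pi$,

$$\sum_\theta\mu(\theta)D_\pi(P_\theta\|Q)=\sum_\theta\mu(\theta)D_\pi(P_\theta\|P_\mu)+D_\pi(P_\mu\|Q).$$

Indeed, both sides are infinite if some cell has $Q(E)=0<P_\mu(E)$. Otherwise, write $\frac{P_\theta(E)}{Q(E)}=\frac{P_\theta(E)}{P_\mu(E)}\cdot\frac{P_\mu(E)}{Q(E)}$ in each term with $\mu(\theta)P_\theta(E)>0$. Taking the limit under refinement gives the equality in (1).

If $p=P_\mu(E)<q=Q(E)$, then the partition $\{E,X\setminus E\}$ gives

$$D(P_\mu\|Q)\ge p\log\frac pq+(1-p)\log\frac{1-p}{1-q}=\int_p^q\frac{x-p}{x(1-x)}\,dx\ge2(q-p)^2,$$

since $x(1-x)\le 1/4$. The case $p>q$ follows by taking complements. $\Box$

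Let $C$ be the supremum of $I(\mu)$ over finite priors. For each finite prior $\mu$, define

$$B_\mu=\{Q\in A(X):I(\mu,Q)\le C\}.$$

This set contains $P_\mu$, and it is $d$-closed by Lemma 1.

**Lemma 2** *For any finite priors $\mu$ and $\nu$, the sets $B_\mu$ and $B_\nu$ intersect.*

**Proof:** Let $Q=(1-t)P_\mu+tP_\nu$ with $0<t<1$. This is the Bayes strategy for $(1-t)\mu+t\nu$, so by definition

$$(1-t)\,I(\mu,Q)+t\,I(\nu,Q)=I\big((1-t)\mu+t\nu\big)\le C.$$

Hence $Q$ lies in $B_\mu$ or in $B_\nu$. These two closed sets therefore cover the segment from $P_\mu$ to $P_\nu$, and each contains an endpoint. The segment is connected, so they intersect. $\Box$

We can now prove Theorem 1 of [5].

**Theorem 1** *The values $\underline V$, $\overline V$ and $V^*$ are equal, and some $Q_0\in\overline{\mathcal M_\Theta}$ satisfies $\sup_{\mu\in\mathcal A(\Theta)}I(\mu,Q_0)=\overline V$.*

**Proof:** By (1), $I(\mu)=\inf_Q I(\mu,Q)$ for finite $\mu$, so $C\le\underline V$. It suffices to find $Q_0\in\overline{\mathcal M_\Theta}$ with $D(P_\theta\|Q_0)\le C$ for every $\theta$, because then

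$$C\le\underline V\le\overline V\le V^*\le\sup_{\mu\in\mathcal A(\Theta)}I(\mu,Q_0)\le C.$$

If $C=\infty$, take $Q_0$ to be any $P_\theta$.

Suppose $C<\infty$. By (1), every point of $B_\mu$ is within distance $r_\mu=\sqrt{(C-I(\mu))/2}$ of $P_\mu$. For finite priors $\mu$ and $\nu$, a point of $B_\mu\cap B_\nu$ therefore shows that

$$d(P_\mu,P_\nu)\le r_\mu+r_\nu\qquad\text{and}\qquad \operatorname{dist}(P_\mu,B_\nu)\le r_\mu. \tag{2}$$

Choose finite priors $\mu_n$ with $I(\mu_n)\to C$, so that $r_{\mu_n}\to0$. By the first inequality in (2), the sequence $P_{\mu_n}$ is Cauchy. Its limit $Q_0$ belongs to $\overline{\mathcal M_\Theta}$. By the second inequality, $Q_0$ lies in each of the closed sets $B_\nu$. When $\nu$ is the point mass at $\theta$, this says that $D(P_\theta\|Q_0)\le C$. $\Box$

## 4 Discussion

The facts in Lemma 1 and the use of completeness are shared with the proofs in [10] and [11]. The saving lies in what those proofs need in addition. The proof in [10] needs maximizing priors for its finite-dimensional problems, and an optimality condition at each of them. The proof in [11] first derives a strong concavity inequality for $I$ and applies it at a midpoint to obtain the Cauchy property. It then mixes in a second prior with weight $\eta$, expands the information again, bounds the risk by a difference quotient, and takes an iterated limit in $n$ and $\eta$. Here the Cauchy property and the optimality of the limit are the two halves of (2), and both are read off from one point of $B_\mu\cap B_\nu$. Finding that point takes only the definition of $C$ and the fact that the sets are closed.

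The argument also gives the known refinements of the theorem (see [7, 9, 11]). Finite priors suffice to approach the value, since $C=\underline V$. When $C<\infty$, the strategy $Q_0$ is a limit of finite mixtures in total variation, and (1) gives the rate

$$D(P_\mu\|Q_0)\le C-I(\mu)$$

for every finite prior $\mu$. In that case $Q_0$ is also the only minimax strategy, because any minimax strategy lies in all the sets $B_{\mu_n}$, whose diameters tend to zero.

Finally, the topology of $X$ entered only in the definitions of general priors and of weak closure. The same proof shows that $\min_Q\sup_\theta D(P_\theta\|Q)=C$ for any nonempty family of probability measures on any measurable space, which is Kemperman's form of the result.
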